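\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{pf}{\par\smallskip\noindent{\sc Proof.}\ }{\hfill$\Box$\par\smallskip}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\operatorname{sat}}

\title{A short convergence proof for recursive remnant control of Preisach operators with confined pulse amplitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Vasquez-Beltran, Jayawardhana and Peletier for recursive control of the remnant of a Preisach operator. As in their analysis, the weighting function is nonnegative on a rectangle, the initial interface passes through its outer corner, the target is attainable, and the pulse amplitudes stay in the interval determined by the rectangle. The proof covers their whole range of gains $0<\lambda<2/\Gamma$, where $\Gamma$ is their bound on the remnant rate, and it never computes the evolving interface. If $\lambda\Gamma\le1$, amplitudes that start in the interval stay there automatically. If $1<\lambda\Gamma<2$, this confinement can be enforced by saturation, and an example shows that it cannot be omitted.
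\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{A}{hysteretic} system keeps a record of its input after that input has been removed. The Preisach model describes this memory by a weighted family of two-state relays \cite{Mayergoyz}. The output left at zero input is called the \emph{remnant}. An actuator whose remnant can be set at will is able to hold a position without a sustained control signal.

Several iterative and feedback methods are available for steering a hysteretic output to a prescribed value. Fixed-point inversion of the Preisach operator is studied in \cite{Iyer}, and a general theory of discrete-time integral control with monotone Lipschitz input hysteresis is developed in \cite{Logemann}. Pulsed inputs are used to program hysteretic states in \cite{Torres,Zhang}. Building on the latter works, Vasquez-Beltran, Jayawardhana and Peletier \cite{VJP} correct the amplitude of each pulse by a fixed multiple $\lambda$ of the last remnant error. Their main result \cite[Prop.~4.2]{VJP} is that the error tends to zero for $0<\lambda<2/\Gamma$, where $\Gamma$ is an explicit constant. It concerns a weight that is nonnegative on a rectangle, a compatible initial interface and an attainable target. Newton and secant updates were later proposed in \cite{Keulen}.

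The argument in \cite{VJP} expresses the remnant increment through a parametrization of the current interface, derives sector bounds from that expression, and restricts the bounds to the rectangle. It ends by treating the error recursion as a contraction. That last step is incomplete, because the error can stay constant for arbitrarily many pulses. The argument also needs every amplitude to lie in the interval determined by the rectangle. This is a hypothesis of \cite[Prop.~3.3]{VJP}, on which the proof rests, although \cite[Prop.~4.2]{VJP} states it only for the first amplitude.

In this paper, we replace the interface computations by a pointwise inequality for a single relay (Lemma~\ref{lem:rate}). Convergence then follows from one alternative: either the error changes sign infinitely often and contracts each time, or the amplitudes are eventually monotone and bounded. Proposition~\ref{prop:main} thus proves the theorem for the full range of gains under the hypotheses used in \cite{VJP}. The same proof covers saturated pulses, for which nothing has to be assumed about the iterates. We also settle the literal statement, in which only the first amplitude is restricted and there is no saturation. It is true for $\lambda\Gamma\le1$ (Proposition~\ref{prop:inv}) and has a counterexample for each value of $\lambda\Gamma$ in $(1,2)$ (Section~\ref{sec:ex}).

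The conclusions of Lemma~\ref{lem:rate} and the error recursion \eqref{eq:err} come from \cite{VJP}. Separating monotone from oscillating iterates is a classical device for memoryless iterations on an interval \cite{Hillam,Borwein}, and a monotonicity argument for a continuous-time hysteresis loop appears in \cite{Kopfova}. We borrow these ideas, but our proofs invoke no result from the cited papers.

\section{PRELIMINARIES}

We write $\mathbf 1[\,\cdot\,]$ for the indicator of a condition. The pulses are indexed by $k=0,1,2,\dots$

\subsection{The Preisach operator}

Each point of the half-plane $P=\{(\alpha,\beta)\mid\alpha\ge\beta\}$ carries a relay driven by a continuous input $u$. Its state is $+1$ when $u(t)>\alpha$, is $-1$ when $u(t)<\beta$, and is otherwise retained. The output is the integral of the states against a continuous, compactly supported weighting function $\mu:P\to\R$.

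When $u=0$, the state of every relay outside the quadrant
\[
P_\gamma=\{(\alpha,\beta)\mid \beta\le0\le\alpha\}
\]
is forced. We take $u(0)=0$ and describe the remaining initial states by an \emph{interface} $I_0$. This is an unbounded staircase curve starting at the origin, along which $\alpha$ is nondecreasing and $\beta$ is nonincreasing. A relay $(\alpha,\beta)\in P_\gamma$ starts at $+1$ exactly when $I_0$ contains a point $(\alpha',\beta')$ with $\alpha'>\alpha$ and $\beta'>\beta$.

\subsection{The control problem and its hypotheses}

The input is a train of triangular pulses, of which the $k$-th goes from $0$ to an amplitude $a_k\in\R$ and back to $0$. Let $s_k(\alpha,\beta)$ be the relay state and $\gamma_k$ the output at the end of this pulse, and let $s_{-1}$ be the initial state. A pulse can cross at most one of the two thresholds of a relay in $P_\gamma$. On $P_\gamma$ we therefore have
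\begin{equation}\label{eq:relay}
s_k=\begin{cases}
+1 & \text{if } a_k>\alpha,\\
-1 & \text{if } a_k<\beta,\\
s_{k-1} & \text{otherwise.}
\end{cases}
\end{equation}

Fix $\beta_2<0<\alpha_2$ and put
\[
J=[\beta_2,\alpha_2],\qquad Q=[0,\alpha_2]\times[\beta_2,0].
\]
Our hypotheses on the operator are
\begin{equation}\label{eq:hyp}
\mu\ge0\ \text{ on } Q,\qquad (\alpha_2,\beta_2)\in I_0 .
\end{equation}
The sign of $\mu$ outside $Q$ is unrestricted. Let $\Gamma$ be the larger of
\begin{equation}\label{eq:Gamma}
2\max_{0\le\alpha\le\alpha_2}\int_{\beta_2}^0\mu\dd\beta
\quad\text{and}\quad
2\max_{\beta_2\le\beta\le0}\int_0^{\alpha_2}\mu\dd\alpha .
\end{equation}
Let $\gamma_{\min}$ and $\gamma_{\max}$ be the least and greatest values of $\gamma_0$ as $a_0$ ranges over $J$.

This setting contains that of \cite{VJP}. There the rectangle is intersected with the support of $\mu$, and partial integrals are maximized. Since $\mu\ge0$ on $Q$, the resulting constant $\max\{\Gamma^Q_{2_+},\Gamma^Q_{1_-}\}$ equals $\Gamma$. The interface condition of \cite{VJP} is that $\alpha\ge\alpha_2$ and $\beta\le\beta_2$ are equivalent on $I_0$. It implies ours, because the first point of $I_0$ satisfying either inequality lies in $Q$ and satisfies both.

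Given a target $\gamma_d$, the problem is to choose the amplitudes so that the error $e_k=\gamma_k-\gamma_d$ tends to zero.

\section{THE BOUND ON THE REMNANT RATE}

The following lemma contains all that we need to know about the operator.

\begin{lemma}\label{lem:rate}
Assume \eqref{eq:hyp}, and apply any finite or infinite sequence of pulses with amplitudes in $J$. Then
\begin{enumerate}
\item[(i)] $\gamma_k=\gamma_{\max}$ if $a_k=\alpha_2$, and $\gamma_k=\gamma_{\min}$ if $a_k=\beta_2$;
\item[(ii)] $\gamma_{k+1}-\gamma_k=g_k(a_{k+1}-a_k)$ for some $g_k\in[0,\Gamma]$.
\end{enumerate}
\end{lemma}

\begin{pf}
No relay in $P_\gamma\setminus Q$ ever switches. Indeed, a relay with $\alpha>\alpha_2$ cannot be switched up. It can be switched down only if $\beta>\beta_2$, but then it starts at $-1$ because $(\alpha_2,\beta_2)\in I_0$. Likewise, a relay with $\beta<\beta_2$ cannot be switched down. It can be switched up only if $\alpha<\alpha_2$, but then it starts at $+1$. Hence
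\[
\gamma_k=c+\iint_Q\mu\,s_k\dd\alpha\dd\beta ,
\]
where $c$ depends neither on $k$ nor on the amplitudes. By \eqref{eq:relay}, the amplitude $\alpha_2$ gives $s_k=+1$ almost everywhere on $Q$, and the amplitude $\beta_2$ gives $s_k=-1$ almost everywhere on $Q$. As $\mu\ge0$ on $Q$, this proves (i).

Suppose that $a_{k+1}\ge a_k$. By \eqref{eq:relay}, pulse $k$ leaves every relay of $Q$ with $\beta>a_{k+1}$ at $-1$, and every one with $\alpha<a_k$ at $+1$. So pulse $k+1$ switches no relay down, and
\[
0\le s_{k+1}-s_k\le 2\cdot\mathbf 1[a_k\le\alpha<a_{k+1}].
\]
If instead $a_{k+1}\le a_k$, the same reasoning gives
\[
0\le s_k-s_{k+1}\le 2\cdot\mathbf 1[a_{k+1}<\beta\le a_k].
\]
Multiplying by $\mu$, integrating over $Q$ and using \eqref{eq:Gamma} proves (ii).
\end{pf}

\section{THE CONVERGENCE OF THE RECURSIVE ALGORITHM}

The update rule of \cite{VJP}, with gain $\lambda>0$, is
\begin{equation}\label{eq:update}
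w_{k+1}=w_k-\lambda e_k .
\end{equation}
The \emph{original algorithm} applies the amplitudes $a_k=w_k$. The \emph{saturated algorithm} uses the same rule but applies $a_k=\sat(w_k)$, the point of $J$ nearest to $w_k$. Part (a) below is the theorem of \cite{VJP}, with its amplitude hypothesis written out.

\begin{proposition}\label{prop:main}
Assume \eqref{eq:hyp}, and let $\gamma_d\in[\gamma_{\min},\gamma_{\max}]$, $\lambda>0$ and $\lambda\Gamma<2$. Then $e_k\to0$
\begin{enumerate}
\item[(a)] for the original algorithm, if $w_k\in J$ for all $k$;
\item[(b)] for the saturated algorithm, for every $w_0\in\R$.
\end{enumerate}
\end{proposition}

\begin{pf}
In both cases $a_k=\sat(w_k)$. Since $\sat$ is nondecreasing and $1$-Lipschitz, Lemma~\ref{lem:rate}(ii) gives $e_{k+1}-e_k=h_k(w_{k+1}-w_k)$ with $h_k\in[0,\Gamma]$. By \eqref{eq:update},
\begin{equation}\label{eq:err}
e_{k+1}=(1-\lambda h_k)\,e_k .
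\end{equation}
Thus $|e_k|$ never increases, and each change of sign multiplies it by at most $\lambda\Gamma-1<1$. So $e_k\to0$ if the error ever vanishes or changes sign infinitely often.

Otherwise the error eventually has one strict sign. If it is negative, then from some index on $w_k$ increases. It also stays below $\alpha_2$, since $w_k\ge\alpha_2$ would give $e_k=\gamma_{\max}-\gamma_d\ge0$ by Lemma~\ref{lem:rate}(i). If the sign is positive, then $w_k$ eventually decreases and stays above $\beta_2$ in the same way. In either case $w_k$ converges, so $e_k=(w_k-w_{k+1})/\lambda\to0$.
\end{pf}

This completes the proof of the main theorem. We next show that, in the lower half of the range of gains, it is enough to restrict the first amplitude.

\begin{proposition}\label{prop:inv}
Assume \eqref{eq:hyp}, and let $\gamma_d\in[\gamma_{\min},\gamma_{\max}]$, $w_0\in J$, $\lambda>0$ and $\lambda\Gamma\le1$. Then the original algorithm satisfies $w_k\in J$ for all $k$, and $e_k\to0$.
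\end{proposition}

\begin{pf}
Suppose that $w_0,\dots,w_k\in J$. Apply Lemma~\ref{lem:rate} to these amplitudes followed by $\alpha_2$, and then to these amplitudes followed by $\beta_2$. This gives
\begin{align*}
-e_k&\le\gamma_{\max}-\gamma_k\le\Gamma(\alpha_2-w_k),\\
e_k&\le\gamma_k-\gamma_{\min}\le\Gamma(w_k-\beta_2).
\end{align*}
Since $\lambda\Gamma\le1$, we obtain $\beta_2\le w_k-\lambda e_k\le\alpha_2$. Induction and Proposition~\ref{prop:main}(a) finish the proof.
\end{pf}

\section{EXAMPLES}\label{sec:ex}

Our first example shows that \eqref{eq:err} need not be a contraction, even over many steps. Assume \eqref{eq:hyp} and $\gamma_{\min}<\gamma_{\max}$, and fix $N\ge1$. Take $w_0=\alpha_2$ and an attainable target with $0<\gamma_{\max}-\gamma_d<\alpha_2/(N\lambda)$. After the first pulse, smaller positive pulses switch no relay of $P_\gamma$. By induction, $w_k=\alpha_2-k\lambda e_0>0$ and $e_k=e_0>0$ for all $k\le N$.

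Our second example shows that $w_0\in J$ does not suffice for the original algorithm when $1<\lambda\Gamma<2$. Let $J=[-1,1]$, fix $\lambda\in(1,2)$, and put
\[
b=1+(\lambda-1)(2-\lambda)>1 .
\]
Choose a continuous function $f$ on $[0,\infty)$ such that
\[
f=1\text{ on }[0,1],\quad f=0\text{ on }[b,\infty),\quad \int_0^b f(\alpha)\dd\alpha=0 .
\]
Let $\mu$ be continuous, compactly supported, and equal to $f(\alpha)/2$ on the strip $[0,\infty)\times[-1,0]$. Let $I_0$ reach $(1,-1)$ and then follow the line $\beta=-1$. Its course inside $Q$ is arbitrary, so we can also meet the literal interface condition of \cite{VJP} by letting its steps accumulate at the corner. Then \eqref{eq:hyp} holds, $\Gamma=1$ and $\gamma_{\max}-\gamma_{\min}=1$.

Take $w_0=-1$ and $\gamma_d=\gamma_{\max}$. The first pulse leaves almost every relay of the strip at $-1$, and the relays of $P_\gamma$ below the strip at $+1$. Thus $e_0=-1$. As long as $w_1,\dots,w_k$ are positive and increasing, \eqref{eq:relay} gives
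\[
e_k=-1+\int_0^{w_k}f(\alpha)\dd\alpha .
\]
We find $w_1=\lambda-1\in(0,1)$, $e_1=\lambda-2$ and $w_2=b$. By induction, $w_k=b+(k-2)\lambda$ and $e_k=-1$ for all $k\ge2$, so the error does not tend to zero.

\section{CONCLUSIONS}

Under \eqref{eq:hyp}, with an attainable target and amplitudes confined to $J$, convergence of the remnant for $0<\lambda<2/\Gamma$ follows from an inequality for one relay and the convergence of bounded monotone sequences. For a start in $J$, confinement is automatic when $\lambda\Gamma\le1$. For $1<\lambda\Gamma<2$ the original algorithm can leave $J$ and fail, while the saturated algorithm still converges.

\end{document}
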